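# Few-shot Adaptation By Mixing: How Many Shots Can the Best Source Save on Gaussian Targets?

Claude

*Autonomous unpublished manuscript*

## Abstract

MixPro (Xue et al., 2024) adapts to a distribution shift by training a linear probe on mixtures of $n$ source embeddings and $m$ target embeddings. We study how far it can be improved when both the source and the convex loss are designed for the family of possible targets. Our targets are two Gaussian classes in $\mathbb R^d$, with identity covariance and fixed separation along one of $N$ features. The probe has a ridge penalty, and its hyperparameters do not depend on the target embeddings. If the features form an orthonormal basis, $3d$ synthetic source examples make $O(\log d)$ shots sufficient. For $N\ge d^3$ random features, we prove that every source of size polynomial in $N$ leaves MixPro needing $\Omega(d)$ shots to beat chance by a constant. This is the order needed with no source, although choosing the nearest feature takes only $O(\log N)$ shots. For these features and $\log N\lesssim m\lesssim d$, we also show that the smallest source with which MixPro adapts while keeping its train–test margin gap bounded has size $N^{\Theta(d/m)}$. Without the condition on the gap, our lower bound is $N^{\Omega(\sqrt{d/m})}$.

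## 1. Introduction

Retraining the last layer of a network is an inexpensive way to correct for a distribution shift (Kirichenko et al., 2023). With only a few target examples, however, the new layer fits their noise. Xue et al. (2024) address this with MixPro, which averages each source embedding with a random target embedding of the same class and trains a linear probe on the averages. The large source is meant to suppress the noise while the small target supplies the new information.

Their analysis confirms this effect for the mean squared error (MSE) loss, in two models with at most three informative coordinates. They also replace the source by its class means, and suggest looking for better replacements. This raises a question about the method as a whole: *if we could mix with any source dataset, and train with any convex loss, how many target examples could we save?*

In this work, we study this question for Gaussian targets with identity covariance and fixed class separation. As in the domain generalization model of Xue et al., the label can be carried by several features. We allow $N$ features, and each target uses one of them. The designer of the source knows all the features, but not which one the target uses. The probe is ridge-regularized, with hyperparameters fixed before the target embeddings are seen.

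The answer depends strongly on the features.

| Features | Method | Shots |
|---|---|---|
| Any | Target class means, no source | $O(d)$ |
| Any | Nearest feature | $O(\log N)$ |
| Orthonormal basis | MixPro, cross-entropy, $3d$ synthetic examples | $O(\log d)$ |
| $N\ge d^3$, random | MixPro, MSE, any source | $\Omega(d)$ |
| $N\ge d^3$, random | MixPro, any convex loss, any source of size $N^k$, $k\ge1$ | $\Omega(d/k^2)$ |
| $N\ge d^3$, random | MixPro with bounded margin gap, best loss and source of size at most $N^k$, $C\le k\le cd/\log N$ | $\Theta(d/k)$ |

The first two rows are elementary baselines, and the others are our results. Mixing can give an exponential saving for orthogonal features. For $d^3$ random features, which are nearly orthogonal, no polynomial-size source saves more than a constant factor. The lower bounds also cover class-mean mixing, random mixing weights, Mixup and weighted pooling.

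## 2. Related Work

**Mixing for few-shot adaptation.** Xue et al. (2024) compare MixPro with last layer retraining (Kirichenko et al., 2023), Mixup (Zhang et al., 2018) and probing after a learned projection (Chen et al., 2023). More recent work finds limitations of mixing text and image prototypes. Goswami et al. (2026) observe that it shrinks directions about which the text is uninformative. Li et al. (2026) show that its accuracy is limited by the one-parameter path of classifiers it can reach. These analyses take the source information as given. Our lower bounds hold for all sources and convex losses simultaneously.

**Lower bounds for linear probes.** Rotation-invariant and kernel learners can need linearly many examples to find one relevant coordinate (Ng, 2004; Warmuth & Vishwanathan, 2005). Those arguments do not cover MixPro with a designed source, which finds one relevant coordinate from logarithmically many examples (Theorem 5.1).

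**Convex relaxations.** Artificial examples can act as a regularizer (Niyogi et al., 1998). Here they produce a sum of convex functions of linear forms, which is an analysis prior in the sense of Elad et al. (2007). Chandrasekaran & Jordan (2013) relate the sample complexity of particular convex relaxations to their Gaussian complexity. The closest geometric results we know are the volume lower bounds for intersections of few slabs (Carl & Pajor, 1988; Gluskin, 1989), and the bound of Fawzi (2018) on polytopes that approximate the density matrices in Gaussian width. Our setting requires arbitrary convex losses, and sublevel sets that only contain vectors *correlated* with the features.

## 3. Problem Formulation

Fix a signal strength $\rho>0$ and a tolerance $\eta>0$ with $\Phi(-\rho)+2\eta<1/2$, where $\Phi$ is the standard normal distribution function. Positive constants $c,C$ depend only on $\rho,\eta$ and may change between occurrences. The dimension $d$ is sufficiently large, and $o(1)$ refers to $d\to\infty$.

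Let $\mathcal A=\{\theta_1,\dots,\theta_N\}$ be a set of unit vectors in $\mathbb R^d$, called features. The target with feature $\theta\in\mathcal A$ has a uniform label $y\in\{\pm1\}$ and embedding
$$z=\rho y\theta+\xi,\qquad \xi\sim\mathcal N(0,I_d).$$
We observe $m$ target examples $(z_j,y_j)$, half from each class. Write $\mathrm{err}$ for the test error of $\mathrm{sign}(\langle w,z\rangle+b)$. Its optimal value is $\Phi(-\rho)$.

To measure overfitting, let $\bar\xi=\frac1m\sum_j y_j\xi_j$ and define
$$\mathrm{gap}=|\langle w,\bar\xi\rangle|/\|w\|.$$
This is the absolute difference between the average normalized margins on the target sample and on fresh target data.

Both baselines use $\bar t=\frac1m\sum_jy_jz_j=\rho\theta+\bar\xi$. The classifier $w=\bar t$ is nearly optimal when $m\ge Cd$. The feature $\hat\theta$ maximizing $\langle\hat\theta,\bar t\rangle$ satisfies $\rho(1-\langle\hat\theta,\theta\rangle)\le2\max_J|\langle\theta_J,\bar\xi\rangle|$, so it is nearly optimal when $m\ge C\log N$. Thus the source $\{(y\theta_J,y)\}_{J,y}$, of size $2N$, already contains enough information for few-shot adaptation.

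## 4. MixPro as a Convex Probe

**Challenges & considerations.** A lower bound cannot rest on a lack of information, since a small source can list every feature. It cannot rest on symmetry, since the source is arbitrary. We use only that each training example contributes a convex function of one linear form. Such a function is called a *convex ridge function*.

**Formal description.** MixPro pairs each source example $(z_i^s,y_i^s)$ with a uniformly random target example $z_{j_i}$ of the same class. It trains on $(1-s)z_i^s+sz_{j_i}$ with label $y_i^s$. More generally, a *convex probe of size $n$* returns a minimizer, assumed to exist, of
$$\sum_{i=1}^n\ell_i\Big(\Big\langle w,\;p_i+\sum_{j=1}^m c_{ij}z_j\Big\rangle+e_ib\Big)+\lambda\|w\|^2.\tag{1}$$
Here $\ell_i:\mathbb R\to\mathbb R$ is convex, $p_i\in\mathbb R^d$, $c_{ij},e_i\in\mathbb R$ and $\lambda>0$. These choices may be random, and may depend on $\mathcal A$, the source and the target labels. They must be independent of the selected feature and the target noise.

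**Covered methods.** Labels and example weights are absorbed into $\ell_i$. Hence (1) includes MixPro with fixed or random $s$, its class-mean variant, Mixup on embeddings, and weighted training on both datasets. Setting $e_i=0$ removes the intercept. An $\ell_1$ penalty, or a quadratic penalty centered at a source classifier, adds $d$ terms.

## 5. Theoretical Analysis

We first show what a designed source can achieve for orthogonal features. We then give the lower bound for random features and a matching construction. Proofs are in Appendix A.

### 5.1. Orthogonal features: an exponential saving

**Theorem 5.1.** *Let $\mathcal A$ be an orthonormal basis and $m\ge C\log d$. There are a source of size $3d$ and a $\lambda>0$ with the following property. For every $\theta\in\mathcal A$, MixPro with $s=1/2$, logistic loss and no intercept has $\mathrm{err}\le\Phi(-\rho)+\eta$ with probability at least $1-\eta$.*

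Part of the source forces the weight on each feature to be nonnegative. The rest subtracts a common threshold, which removes the noise.

### 5.2. Random features: the limit of every source

**Theorem 5.2.** *Draw $N\ge d^3$ features independently and uniformly from the unit sphere. With probability $1-o(1)$ over $\mathcal A$, the following holds for every $m$ and every convex probe of any size $n$. Let $\theta$ be uniform in $\mathcal A$, and put*
$$k=\max\{1,\ \log n/\log N\}.$$

*(1) If $m\le cd/k^2$, then $\Pr(\mathrm{err}\le\frac12-\eta)\le2\eta$.*

*(2) If $\Delta\ge1$ and $m\Delta\le cd/k$, then $\Pr(\mathrm{err}\le\frac12-\eta\ \text{ and }\ \mathrm{gap}\le\Delta)\le\eta$.*

*If all the losses are quadratic, both statements hold with $k=1$, whatever $n$ is.*

Choosing among $G$ fixed hyperparameter settings multiplies these probabilities by at most $G$, even with unlimited validation data. Since $\eta$ can be any small constant, tuning over a grid of constant size does not change the order of the bounds.

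**Key idea.** To adapt to many targets, the objective must be small on vectors correlated with many features. A short sum of convex ridge functions is then also small on a large set of other directions, along which the probe fits noise.

To state this precisely, let $h_S(x)=\sup_{u\in S}\langle u,x\rangle$. The Gaussian width of $S\subset\mathbb R^d$ is $\mathrm{gw}(S)=\mathbb E h_S(\gamma)$, where $\gamma\sim\mathcal N(0,I_d)$. For $x\in\mathbb R^{d+2}$, write $w$ for its first $d$ coordinates. A Euclidean seminorm has the form $|x|=\|Bx\|$ for a matrix $B$.

**Proposition 5.3.** *Fix $\kappa\in(0,1)$. With probability $1-o(1)$, the features in Theorem 5.2 have both of the following properties.*

*(i) Every $u$ with $\|u\|\le1$ satisfies $|\langle u,\theta_J\rangle|>\kappa/8$ for at most $\kappa N/10$ indices $J$.*

*(ii) Let $F$ be any sum of $n$ convex ridge functions on $\mathbb R^{d+2}$, let $v\in\mathbb R$, and let $|\cdot|$ be a Euclidean seminorm with $|x|\ge\|w\|$. Suppose that for at least $\kappa N$ indices $J$ there is an $x_J$ with*
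$$F(x_J)\le v,\qquad \langle w_J,\theta_J\rangle\ge\kappa|x_J|>0.$$
*Then $S=\{aw:\ a\ge0,\ F(x)\le v,\ a|x|\le1\}$ has $\mathrm{gw}(S)\ge c_\kappa\sqrt{d/k}$, where $k=\max\{1,\log n/\log N\}$.*

For comparison, the convex hull of the features has width at most $\sqrt{2\log N}$.

### 5.3. The trade-off between source size and target size

**Theorem 5.4.** *Let $\mathcal A$ be any set of $N\ge d$ unit vectors, and let $C\log N\le m\le d$. There are a source of size at most $N^{Cd/m}$ and a $\lambda>0$ with the following property. For every $\theta\in\mathcal A$, MixPro with $s=1/2$, logistic loss and no intercept satisfies*
$$\Pr\big(\mathrm{err}\le\Phi(-\rho)+\eta\ \text{ and }\ \mathrm{gap}\le1\big)\ge1-\eta.\tag{2}$$

Combining this with Theorem 5.2(2) at $\Delta=1$ gives the trade-off.

**Corollary 5.5.** *For $N\ge d^3$ random features, the following holds with probability $1-o(1)$. Whenever $C\log N\le m\le cd$, the least source size with which MixPro achieves (2) for every target, over all convex losses and fixed $s$ and $\lambda>0$, is $N^{\Theta(d/m)}$.*

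The sources in Theorems 5.1 and 5.4 are synthetic, and we do not bound the norms of their embeddings. The lower bound allows such sources too.

## 6. Conclusion

For Gaussian targets, a designed source can make MixPro exponentially more data-efficient when the features are orthogonal. For $N\ge d^3$ random features, an unbounded saving requires a source of size superpolynomial in $N$. Methods outside (1), such as those that select source examples by similarity to the target embeddings, are not subject to this bound.

Two questions remain open. Without the condition on the gap, we only locate the exponent of $N$ between the orders $\sqrt{d/m}$ and $d/m$. We also have not determined the smallest number of features for which the lower bound holds.

## A. Theoretical Analysis

We use the following standard results (Brazitikos et al., 2014; Ledoux & Talagrand, 1991; Villani, 2003).

- **John's theorem.** After a linear change of coordinates, any norm on $\mathbb R^D$ lies between $\|\cdot\|$ and $\sqrt D\|\cdot\|$.
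- **Log-concavity.** If $U$ has a log-concave density, then $t\mapsto\Pr(\langle q,U\rangle>t)$ is log-concave (Prékopa). Also $\mathbb E|U|^2\le C(\mathbb E|U|)^2$ for every seminorm (Borell).
- **Concentration.** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. On the unit sphere, such a function exceeds its mean by $t$ with probability at most $2e^{-cdt^2}$.
- **Kantorovich duality.** For laws with finite second moments, the maximum of $\mathbb E\langle Y,\gamma\rangle$ over couplings is attained. It equals $\inf_\psi[\mathbb E\psi(Y)+\mathbb E\psi^*(\gamma)]$, over integrable pairs of conjugate convex functions.

### A.1. Proof of Proposition 5.3

We replace the points $x_J$ by a log-concave distribution that has almost no larger one-dimensional tails and has a short description. Since the features are random, the short description forces this distribution to be wide. Averaging $O(k)$ samples from it then controls all $n$ ridge functions at once.

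**Notations.** In this subsection, constants depend only on $\kappa$. Put $p=N^{-1/10}$ and let $1\le D\le d+2$. A *hinge* on $\mathbb R^D$ is a function $\varphi(x)=(\langle q,x\rangle-t)_+$ with $\|q\|=1$ and $t\ge0$. A *hinge sum* $f$ is a finite nonnegative combination of hinges, and $\mathrm{wt}(f)$ is the sum of its coefficients. Let $\Psi_f(x)=\|x\|+f(x)$, and let $U_f$ have density $e^{-\Psi_f}/Z_f$. For a linear map $T:\mathbb R^D\to\mathbb R^d$, set
$$S_\alpha(f,T)=\{Tx:\ \Psi_f(x)\le\alpha d,\ \|Tx\|\le\alpha\}.$$

The first lemma is a regularized maximum entropy argument, in the spirit of Dudík et al. (2004) and Trevisan et al. (2009).

**Lemma A.1.** *For every finitely supported random vector $V$ in $\mathbb R^D$, there is a hinge sum $f$ such that $\mathrm{wt}(f)\le W:=C(d/p)\log(d/p)$, $\mathbb Ef(V)\le2D$, and*
$$\mathbb E\varphi(U_f)\le\mathbb E\varphi(V)+p\quad\text{for every hinge }\varphi.\tag{3}$$

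*Proof.* Define
$$\mathcal J(f)=\mathbb Ef(V)+\log(Z_f/Z_0)+\tfrac p2\mathrm{wt}(f).$$
Since $0\le f(x)\le\mathrm{wt}(f)\|x\|$, we have $\mathcal J(f)\ge\frac p2\mathrm{wt}(f)-D\log(1+\mathrm{wt}(f))$. So $\mathcal J$ is bounded below. Choose $f$ within $\varepsilon\le0.1$ of its infimum. As $\mathcal J(0)=0$, the same inequality gives the bound on the weight.

By convexity, $\Psi_{f/2}(x)\ge\Psi_f(x)/2\ge\Psi_f(x/2)$. Hence $Z_{f/2}\le2^DZ_f$ and $\mathbb Ee^{\Psi_f(U_f)/2}\le2^D$. The first inequality gives
$$-\varepsilon\le\mathcal J(f/2)-\mathcal J(f)\le-\tfrac12\mathbb Ef(V)+D\log2,$$
so $\mathbb Ef(V)\le2D$. The second gives $\mathbb E\|U_f\|^2\le2^{D+3}$.

Now use $e^{-x}\le1-x+x^2/2$ for $x\ge0$. For any hinge $\varphi$ and $\tau>0$,
$$-\varepsilon\le\mathcal J(f+\tau\varphi)-\mathcal J(f)\le\tau\big(\mathbb E\varphi(V)-\mathbb E\varphi(U_f)+\tfrac p2\big)+2^{D+2}\tau^2.$$
Taking $\tau=\sqrt\varepsilon$ proves (3), provided $\varepsilon$ was chosen with $(1+2^{D+2})\sqrt\varepsilon\le p/2$. ∎

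**Lemma A.2.** *With probability $1-o(1)$, the following holds for all $D$, all hinge sums with $\mathrm{wt}(f)\le W$, and all $T$ with $\|T\|\le1$. If $h_{S_{40}(f,T)}(\theta_J)\ge\kappa/10$ for at least $\kappa N/3$ indices, then $\mathrm{gw}(S_{42}(f,T))\ge\kappa\sqrt d/50$.*

*Proof.* We use Maurey's sampling method. Draw $M$ hinges of $f$ independently, in proportion to their coefficients, and give each the coefficient $\mathrm{wt}(f)/M$. By symmetrization and the contraction inequality, the expected uniform error on the ball of radius $42d$ is at most
$$\frac{4W}{M}\cdot42d\cdot\mathbb E\Big\|\sum_{l\le M}\epsilon_lq_l\Big\|\le\frac{168\,Wd}{\sqrt M},$$
where the $\epsilon_l$ are random signs. Thus $M=O(W^2)$ hinges achieve error $d/2$.

Hinges with thresholds above $42d$ vanish on this ball and can be dropped. Round the remaining parameters and the entries of $T$ to precision $(Wd)^{-C}$. We obtain a deterministic family of pairs $(f',T')$ that approximates every $(f,T)$, with $|f-f'|\le d$ on the ball and $\|T-T'\|\le d^{-2}$. The logarithm of its size is
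$$O\big((W^2d+d^2)\log(Wd)\big)=O(d^3N^{1/5}\log^3N)=o(dN),$$
because $d^2\le N^{2/3}$.

Write $S'=S_{41}(f',T')$. Both $\Psi_f$ and $\Psi_{f'}$ dominate $\|x\|$. So every point of $S_{40}(f,T)$ is within $42/d$ of $S'$, and every point of $S'$ is within $42/d$ of $S_{42}(f,T)$.

Fix an $S'$ with $\mathrm{gw}(S')\le\kappa\sqrt d/40$. On the sphere, $h_{S'}$ is 41-Lipschitz and has mean at most $\kappa/30$. It is therefore at least $\kappa/20$ with probability at most $e^{-cd}$. This happens for $\kappa N/3$ features with probability at most $2^Ne^{-c\kappa dN/3}$. A union bound excludes this event for all such $S'$.

Under the hypothesis of the lemma, $h_{S'}(\theta_J)\ge\kappa/20$ for at least $\kappa N/3$ indices. Hence $\mathrm{gw}(S')>\kappa\sqrt d/40$. Passing to $S_{42}(f,T)$ loses at most $42/\sqrt d$. ∎

**Lemma A.3.** *If $\mathrm{gw}(S_{42}(f,T))\ge\kappa\sqrt d/50$, then $U_f$ can be coupled with $\gamma\sim\mathcal N(0,I_d)$ so that $\mathbb E\langle TU_f,\gamma\rangle\ge c\sqrt d$.*

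*Proof.* Let $Y=TU_f$. We first show that every closed convex $Q$ with $\Pr(Y\in Q)\ge1/2$ has $\mathrm{gw}(Q)\ge c\sqrt d$.

Let $u=Tx\in S_{42}(f,T)$ with $\Psi_f(x)\le42d$, and let $0<\tau<1/2$. Convexity gives $\Psi_f((1-\tau)x'+\tau x)\le\Psi_f(x')+42\tau d$ for all $x'$. By a change of variables,
$$\Pr\big(Y\in(1-\tau)Q+\tau u\big)\ge\tfrac12(1-\tau)^De^{-42\tau d}\ge\tfrac12e^{-45\tau d}.$$
Take a maximal family of points $u_j\in S_{42}(f,T)$ for which these sets are disjoint. It has at most $2e^{45\tau d}$ members, and the sets $u_j+\frac{1-\tau}\tau(Q-Q)$ cover $S_{42}(f,T)$. Since $\|u_j\|\le42$,
$$\kappa\sqrt d/50\le42\sqrt{2+90\tau d}+2\,\mathrm{gw}(Q)/\tau.$$
A small constant $\tau$ proves the claim.

Now take a pair $(\psi,\psi^*)$ in Kantorovich duality, shifted by a constant so that $\mathbb E\psi^*(\gamma)=0$. Averaging $\psi(y)+\psi^*(\gamma)\ge\langle y,\gamma\rangle$ over $\gamma$ shows that $\psi\ge0$. By Markov's inequality, $Q=\{\psi\le2\mathbb E\psi(Y)\}$ has probability at least $1/2$. Also $h_Q(\gamma)\le2\mathbb E\psi(Y)+\psi^*(\gamma)$. Therefore $2\mathbb E\psi(Y)\ge\mathrm{gw}(Q)\ge c\sqrt d$ for every such pair. ∎

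**Proof of (i).** We have $\mathbb E\|\frac1N\sum_J\theta_J\theta_J^\top\|_F^2\le2/d$. So this matrix has operator norm at most $d^{-1/4}$ with probability $1-o(1)$. Markov's inequality over $J$ gives (i).

**Proof of (ii).** Assume (i) and the conclusion of Lemma A.2.

*Step 1: centering.* Let $I$ be the given set of indices, and put $a_J=1/|x_J|$. Rescaling the argument of $F$ and the points $x_J$ leaves $S$ unchanged, so assume that the $a_J$ have average 1. Then $\bar x=|I|^{-1}\sum_Ja_Jx_J$ satisfies $F(\bar x)\le v$ and $|\bar x|\le1$. Let $V$ take the value
$$V_J=\frac{a_J}{1+a_J}(x_J-\bar x)\quad\text{with probability}\quad\frac{1+a_J}{2|I|}.$$
Then $\mathbb EV=0$, $|V|\le1$ and $F(\bar x+V)\le v$.

By (i), the $x_J$ are not all equal. Using John's theorem, identify the span of the $V_J$ with $\mathbb R^D$ so that
$$\|q\|\le\mathbb E|\langle q,V\rangle|\le\sqrt D\|q\|\quad\text{for all }q.\tag{4}$$
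Averaging over Gaussian $q$ gives $\mathbb E\|V\|\le2D$. Let $T$ send a point of this span to its original $w$ coordinates. For a unit vector $e$, (4) gives $\|T^\top e\|\le\mathbb E|\langle e,TV\rangle|\le1$. So $\|T\|\le1$.

*Step 2: the log-concave replacement is wide.* Take $f$ from Lemma A.1 and write $U=U_f$. Since $\mathbb E\Psi_f(V)\le4D$, the uniform average of $\Psi_f(V_J)$ is at most $8D\le10d$. Thus at least half of $I$ has both $\Psi_f(V_J)\le40d$ and $a_J\le4$. By (i), at least $\kappa N/3$ of these indices also have $|\langle\bar w,\theta_J\rangle|\le\kappa/8$. For them, $TV_J\in S_{40}(f,T)$ and
$$\langle TV_J,\theta_J\rangle\ge\frac{\kappa-4\kappa/8}{5}=\frac\kappa{10}.$$
Lemmas A.2 and A.3 give a coupling with $\mathbb E\langle TU,\gamma\rangle\ge c\sqrt d$.

By (3) and (4), $\mathbb E|\langle q,U\rangle|\le2\mathbb E|\langle q,V\rangle|$ for all $q$. A Euclidean seminorm is an average of absolute values of linear forms, so $\mathbb E|U|\le2$. Borell's inequality gives $\mathbb E|U|^2\le C$.

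Take $k'=\lceil80k\rceil$ independent copies $(U_l,\gamma_l)$ of the coupled pair. Put $X=\frac1{k'}\sum_lU_l$ and $\gamma=k'^{-1/2}\sum_l\gamma_l$. Then $\gamma$ is standard Gaussian, and
$$\mathbb E\langle TX,\gamma\rangle\ge c\sqrt{d/k},\qquad\mathbb E\|TX-\mathbb ETX\|^2\le C/k,\qquad\mathbb E|X|\le2.\tag{5}$$

*Step 3: tails in one direction.* Fix a unit vector $q$, and write $V_q,U_q,X_q$ for the inner products with $q$. Since $V_q$ is centered, (4) gives $\mathbb E(V_q)_+\ge1/2$. Define $t_q$ by $\mathbb E(V_q-t_q)_+=p$. Then
$$1/4\le\mathbb E(V_q)_+-p\le t_q\le\max V_q.$$
By (3), $\Pr(U_q>2t_q)\le2p/t_q\le8p$. Also $\mathbb E(-U_q)_+\le\mathbb E(V_q)_++p\le2t_q$, so $\Pr(U_q>-4t_q)\ge1/2$. Log-concavity of the tail now gives
$$\Pr(U_q>2t_q+6t_qx)\le(16p)^x\qquad(x\ge0).$$
Thus $(U_q-2t_q)_+/(6t_q)$ is stochastically dominated by an exponential variable of rate $\log(1/(16p))$. Chernoff's bound at half this rate yields
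$$\Pr(X_q>8t_q)\le(64p)^{k'/2}\le N^{-2k}=\max\{n,N\}^{-2}.\tag{6}$$
Moreover, for every $t\ge0$,
$$\mathbb E\big[(X_q/8-t)_+\mathbf 1_{X_q\le8t_q}\big]\le2\,\mathbb E(V_q-t)_+.\tag{7}$$
For $t\ge t_q$ the left side is zero. For $t<t_q$, Jensen's inequality and (3) bound it by $\mathbb E(V_q-t)_++p$, and $p\le\mathbb E(V_q-t)_+$.

*Step 4: returning to the sublevel set.* Expand each ridge function around $\bar x$, using a subgradient. For $x$ in the span of the $V_J$,
$$F(\bar x+x)=F(\bar x)+\langle q_0,x\rangle+R(x),\qquad R(x)=\sum_{q\in\mathcal Q}\int_{[0,\infty)}(\langle q,x\rangle-t)_+\,d\nu_q(t).$$
Here $\mathcal Q$ has at most $2n$ unit vectors, and the measures $\nu_q$ are nonnegative. Put $\Gamma=v-F(\bar x)\ge0$. Step 1 gives $\mathbb ER(V)\le\Gamma$, and $\langle q_0,V\rangle\le\Gamma$ always.

Let $\mathcal G_0$ be the event that $X_q\le8t_q$ for all $q\in\mathcal Q$, and for $q=q_0/\|q_0\|$ if $q_0\ne0$. By (6), it has probability $1-o(1)$. On this event $\langle q_0,X/8\rangle\le\Gamma$, because $t_q\le\max V_q$. By (7), $\mathbb E[R(X/8)\mathbf 1_{\mathcal G_0}]\le2\Gamma$.

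Fix a small constant $\varepsilon$. By Markov's inequality, there is an event $\mathcal G$ of probability at least $1-3\varepsilon$ on which
$$F(\bar x+X/8)\le F(\bar x)+3\Gamma/\varepsilon,\qquad|X|\le2/\varepsilon.$$
On $\mathcal G$, convexity gives $F(\bar x+\varepsilon X/24)\le v$, and $|\bar x+\varepsilon X/24|\le2$. Hence $TX$ lies in $\mathcal Y=\{y:\ \bar w/2+\varepsilon y/48\in S\}$.

By (5) and Markov's inequality, some fixed $y_0\in\mathcal Y$ has $\mathbb E\|TX-y_0\|^2\le C/k$. Hölder's inequality gives
$$\mathrm{gw}(\mathcal Y)\ge\mathbb E\big[\langle TX-y_0,\gamma\rangle\mathbf 1_{\mathcal G}\big]\ge(c-C\varepsilon^{1/4})\sqrt{d/k},$$
with $c,C$ independent of $\varepsilon$. Choose $\varepsilon$ small, and use $\mathrm{gw}(S)=\varepsilon\,\mathrm{gw}(\mathcal Y)/48$. ∎

### A.2. Proof of Theorem 5.2

Fix $\mathcal A$ satisfying Proposition 5.3 with $\kappa=\min\{\eta/4,\eta/(2\rho)\}$. We first prove statement (2).

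**Reduction to the target mean.** Put $r=\rho\sqrt m$, $g=\sqrt m\,\bar\xi$ and $\zeta=\sqrt m\,\bar t=r\theta+g$. Then $g$ is standard Gaussian, and the residuals $y_jz_j-\bar t$ are independent of $(\theta,g)$. Condition on the labels, these residuals and the random choices in (1). Each training embedding now has the form $q_i+c_i\zeta$, with $q_i,c_i$ fixed. The probe minimizes
$$F(w,\beta,b)=\sum_i\ell_i(\langle w,q_i\rangle+c_i\beta+e_ib)+\lambda\|w\|^2$$
on the hyperplane $\beta=\langle w,\zeta\rangle$. Call the minimum $\mathrm{val}(\zeta)$. The optimal $w$ is unique.

The function $F$ is a sum of $n+d$ convex ridge functions, and replacing $n$ by $n+d$ changes $k$ by at most a constant factor. If the losses are quadratic, diagonalization writes $F$ as a sum of $d+2$ convex ridge functions, so we may take $k=1$.

Call the probe *successful* if $\langle w,\theta\rangle\ge(\eta/\rho)\|w\|>0$ and $\mathrm{gap}\le\Delta$. For $w\neq0$ and any intercept, $\mathrm{err}\ge\frac12-\rho\langle w,\theta\rangle_+/\|w\|$, while $w=0$ gives error $\frac12$. It therefore suffices to show that the conditional success probability is at most $\eta$. Suppose it is larger.

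**A convex set close to the noise.** Choose $v$ with $\Pr(\mathrm{val}>v)\le\eta/2\le\Pr(\mathrm{val}\ge v)$. Call $g$ *good* if, for at least $\eta N/4$ features, the probe is successful and $\mathrm{val}\le v$. Then $g$ is good with probability at least $\eta/4$.

We have $v>\inf F$. Otherwise, the successful solutions for a good $g$ would all be global minimizers of $F$. They would have the same $w$, contradicting Proposition 5.3(i).

So $\{F<v\}$ is a nonempty convex set with closure $\{F\le v\}$. If $\mathrm{val}(\zeta)\ge v$, it lies on one side of the hyperplane $\beta=\langle w,\zeta\rangle$. Hence, for some sign $\sigma$, the set
$$K=\{\zeta':\ \sigma(\langle w,\zeta'\rangle-\beta)\le0\text{ whenever }F(w,\beta,b)\le v\}$$
contains $\zeta$ with probability at least $\eta/4$. In particular, $\Pr(\mathrm{dist}(g,K)\le r)\ge\eta/4$. This distance has variance at most 1, so Chebyshev's inequality gives
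$$\mathbb E\,\mathrm{dist}(g,K)\le r+2/\sqrt\eta\le C\sqrt m.\tag{8}$$

**Many nearby supporting halfspaces.** For a good $g$, define
$$|x|^2=\|w\|^2+\frac{(\beta-\langle w,g\rangle)^2}{r^2}+\frac{\langle w,g\rangle^2}{m\Delta^2}.$$
Each successful solution has $|x_J|\le2\|w_J\|$. Proposition 5.3(ii) therefore gives a set $S_g$ with $\mathrm{gw}(S_g)\ge c\sqrt{d/k}$. By the definitions of $S_g$ and $K$, every $u\in S_g$ satisfies
$$\|u\|\le1,\qquad|\langle u,g\rangle|\le\Delta\sqrt m,\qquad\sigma\langle u,\zeta'-g\rangle\le r\quad\text{for all }\zeta'\in K.$$

**Resampling the noise.** We now perturb $g$, as in the study of near-maximizers of Gaussian fields (Ding et al., 2015). Let $\delta=\Delta^{-1/2}$ and $g'=\sqrt{1-\delta^2}\,g+\delta\gamma$, with $\gamma$ an independent standard Gaussian. For good $g$ and $u\in S_g$,
$$\mathrm{dist}(g',K)\ge\sigma\langle u,g'-g\rangle-r\ge\delta\langle u,\sigma\gamma\rangle-\delta^2\Delta\sqrt m-r.$$
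Take the supremum over $u$ and then expectations, using that the distance is nonnegative for all other $g$. This gives
$$\mathbb E\,\mathrm{dist}(g',K)\ge\frac\eta4\Big(c\sqrt{\frac d{k\Delta}}-(1+\rho)\sqrt m\Big).$$
Since $g'$ has the same law as $g$, (8) forces $m\Delta\ge c'd/k$ for a constant $c'>0$. This proves (2) with any $c<c'$.

For (1), take $\Delta=2\sqrt{d/m}$. With probability $1-o(1)$, we have $\mathrm{gap}\le\|\bar\xi\|\le\Delta$. If $m\le cd/k^2$ with $c$ small enough, then $\Delta\ge1$ and $m\Delta=2\sqrt{md}$ satisfies the condition in (2). ∎

### A.3. Proof of Theorem 5.1

Both constructions use the fact that MixPro can project onto a polyhedral cone.

Let $\mathcal C=\{w:\langle q_i,w\rangle\ge0\text{ for all }i\}$, where some $w$ satisfies all the inequalities strictly, and let $p_0\in\mathbb R^d$. Form a source from the examples $(Lq_i,+1)$, together with $n_0$ copies each of $(p_0,+1)$ and $(-p_0,-1)$. Let $t_1,\dots,t_{2n_0}$ be the vectors $y_jz_j$ paired with these copies, and let $\hat t$ be their average.

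**Lemma A.4.** *Run MixPro on this source with $s=1/2$, logistic loss and no intercept. Fix the target data and the pairing. If $\mathrm{Proj}_{\mathcal C}(p_0+\hat t)\ne0$, then the direction of $w$ converges to its direction as $L\to\infty$ and then $\lambda\to\infty$.*

*Proof.* With $\ell(x)=\log(1+e^{-x})$, the objective is $G(w)+\sum_i\ell(\langle w,Lq_i+z_{j_i}\rangle/2)$, where
$$G(w)=\sum_{l\le2n_0}\ell(\langle w,p_0+t_l\rangle/2)+\lambda\|w\|^2.$$
The minimum is at most $n\log2$. So the minimizers are bounded as $L\to\infty$, and all their limit points lie in $\mathcal C$. The terms involving $L$ tend to zero at every strictly feasible point, and such points are dense in $\mathcal C$. Hence the minimizers converge to the unique minimizer of $G$ on $\mathcal C$. This point satisfies
$$4\lambda w=\mathrm{Proj}_{\mathcal C}\Big(-\sum_l\ell'(\langle w,p_0+t_l\rangle/2)\,(p_0+t_l)\Big).$$
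As $\lambda\to\infty$, we have $w\to0$, and every derivative tends to $-1/2$. ∎

Both $\mathrm{err}$ and $\mathrm{gap}$ are continuous in the direction of $w$, and $\mathcal A$ is finite. By Fatou's lemma, it suffices to prove strict versions of the desired bounds for the limiting direction, with probability at least $1-\eta/2$. Finite parameters then work for all targets.

For Theorem 5.1, take $q_J=\theta_J$, $p_0=-\frac\rho2\sum_J\theta_J$ and $n_0=d$. Write $\hat t=\sum_j\pi_jy_jz_j$. The pairing weights satisfy $\mathbb E\sum_j\pi_j^2\le1/m+1/(2d)$. Given these weights, $\hat t-\rho\theta$ is $\mathcal N(0,\sum_j\pi_j^2I_d)$.

By Markov's inequality and a union bound, all its coordinates in the basis $\mathcal A$ are smaller than $\rho/2$ in absolute value, with probability at least $1-\eta/2$. The projection has coordinates $(\langle\hat t,\theta_J\rangle-\rho/2)_+$. On this event, it is a positive multiple of $\theta$. ∎

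### A.4. Proof of Theorem 5.4

Fix a small constant $\varepsilon$, and take the constant in $m\ge C\log N$ large in terms of it. Since $d\ge C\log N$, a random choice gives a unit vector $e$ with $|\langle e,\theta_J\rangle|\le\varepsilon$ for all $J$. Let $\xi'$ be the projection of $\bar\xi$ onto $e^\perp$. With probability $1-o(1)$,
$$\|\xi'\|^2\le2d/m,\qquad\max_J|\langle\xi',\theta_J\rangle|\le\varepsilon^2/8.\tag{9}$$

**A polytope that absorbs the noise.** Draw $a_1,\dots,a_M$ independently from $\mathcal N(0,\sigma_0^2I)$ on $e^\perp$, where $\sigma_0^2=\varepsilon^4/(32\log N)$. Set $\tilde a_i=a_i$ if $\max_J|\langle a_i,\theta_J\rangle|\le\varepsilon^2$, and $\tilde a_i=0$ otherwise. Let $P=\mathrm{conv}\{\pm\tilde a_i\}$ and $h=h_P$. Then $h(\theta_J)\le\varepsilon^2$ for all $J$.

We use importance sampling. Fix $\xi'$ satisfying (9), put $\mu=4\xi'$, and let $\omega$ be the density of $\mathcal N(\mu,\sigma_0^2I)$ relative to $\mathcal N(0,\sigma_0^2I)$. Under the shifted law, $\tilde a_i\ne a_i$ with probability at most $2N^{-3}$, and $\mathbb E\|a_i\|^2=O(d)$. By Cauchy–Schwarz, $\mathbb E[\omega(a_i)\tilde a_i]$ is within $o(1)$ of $\mu$. Also $\mathbb E\omega(a_i)=1$, and
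$$\mathbb E\big[\omega(a_i)^2(1+\|a_i\|^2)\big]\le e^{\|\mu\|^2/\sigma_0^2}\big(1+4\|\mu\|^2+\sigma_0^2d\big)\le N^{Cd/m}.$$
Take $M=\lceil N^{1+Cd/m}\rceil$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\frac1M\sum_i\omega(a_i)\le2,\qquad\Big\|\frac1M\sum_i\omega(a_i)\tilde a_i-4\xi'\Big\|\le\varepsilon.$$
On this event, $\mathrm{dist}(\xi',P/2)\le\varepsilon/4$. The law of $\xi'$ does not depend on $\theta$. By Fubini's theorem, we can fix $P$ so that this distance bound holds with probability $1-o(1)$ for every target.

**The source.** For $\tau>0$, use the construction of Lemma A.4 with the $2M$ vectors $e\pm\tau\tilde a_i$, with $p_0=-e/\tau$, and with $n_0=d^2$. The vector $e$ is strictly feasible. Since $m\le d\le N$, the source has size at most $N^{Cd/m}$, for a larger $C$. The cone is
$$\mathcal C=\{x+\alpha e:\ x\perp e,\ \alpha\ge\tau h(x)\}.$$
Write $\hat t=t'+t_ee$ with $t'\perp e$. Once $\tau t_e<1$, the projection of $p_0+\hat t$ has $\alpha=\tau h(x)$, where $x$ minimizes
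$$\tfrac12\|x-t'\|^2+(1-\tau t_e)h(x)+\tfrac12\tau^2h(x)^2.$$
As $\tau\to0$, the projection converges to the minimizer $x$ of $\frac12\|x-t'\|^2+h(x)$. Applying Fatou's lemma once more, it suffices to analyze this $x$.

**Error and gap.** We follow the usual argument for proximal denoising (Bhaskar et al., 2013). Random pairing gives $\mathbb E\|\hat t-\bar t\|^2\le d/(2n_0)=o(1)$. Let $x_0$ be the projection of $\rho\theta$ onto $e^\perp$. With probability $1-o(1)$, we can write $t'=x_0+\xi_0+\xi_1$ with $\xi_0\in P/2$ and $\|\xi_1\|\le\varepsilon$.

Since $t'-x$ is a subgradient of $h$ at $x$,
$$h(x)-h(x_0)\le\langle t'-x,x-x_0\rangle\le-\|x-x_0\|^2+\tfrac12\big(h(x)+h(x_0)\big)+\varepsilon\|x-x_0\|.$$
Using $h(x_0)\le\rho\varepsilon^2$, we obtain
$$\|x-x_0\|^2+h(x)\le(1+3\rho)\varepsilon^2.$$
Thus $\|x-\rho\theta\|=O(\varepsilon)$, and $\mathrm{err}\le\Phi(-\rho)+O(\varepsilon)$. Finally,
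$$|\langle x,\bar\xi\rangle|=|\langle x,\xi'\rangle|\le h(x)/2+\varepsilon\|x\|,$$
so $\mathrm{gap}=O(\varepsilon)$. The implied constants depend only on $\rho$. Choosing $\varepsilon$ small enough completes the proof. ∎
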